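# How Many Preconditioners Does the Dual Logarithmic Barrier Method Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of solving a Newton system with a quantum or classical iterative solver grows with its condition number. A preconditioner reduces this number, but it becomes outdated as the iterates move. We determine how often it must be replaced. Consider a linear optimization problem in dual form with $m$ variables and $n\ge 2m$ constraints, and suppose that the barrier parameter is reduced by a factor $e^L$, where $\log n\le L\le\sqrt n$. We prove that the worst-case number of preconditioners needed to keep the condition number of the normal equations at most $K\geq 2$ is

$$\Theta\left(1+\frac{L}{\log\left(1+K^{1/q}/\sqrt n\right)}\right),\qquad q=\min\{m,4\},$$

for every $m\ge2$. For $K\le n^{q/2}$, this is $\Theta(\sqrt n\,L/K^{1/q})$. The lower bound allows arbitrary preconditioners, chosen with full knowledge of the central path. If only earlier normal matrices may be used, the same formula holds with $q=8$ for $m\ge6$. We also show that the iterative refinement scheme proposed for the quantum dual logarithmic barrier method does not avoid these bounds.

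## 1 Introduction

Interior point methods (IPMs) for linear optimization (LO) solve a long sequence of related linear systems. Quantum IPMs pass these systems to a quantum linear system algorithm, whose cost depends polynomially on the condition number. The dual logarithmic barrier method (DLBM) of Wu, Sampourmahani, Mohammadisiahroudi, and Terlaky [17] takes $\mathcal O(\sqrt nL)$ iterations, where $L=\log(n\mu^0/\zeta)$, $\mu^0$ is the initial barrier parameter, and $\zeta$ is the target accuracy. Its query bound is linear in the condition number of the normal matrix $AS^{-2}A^T$.

It is argued in [17] that iterative refinement keeps this condition number within a constant factor of its initial value, and the same claim is used in [10]. If this were so, one preconditioner would suffice for the entire run. We show in Section 3.4 that the refining problems have the same normal matrices as the original problem, up to scalar factors. A different obstacle to iterative refinement, the growth of the solutions, is studied by Graven and Nannicini [6].

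This leads to the question of this paper: *how many preconditioners are needed to keep every normal matrix on the central path $K$-conditioned?*

Preconditioner reuse has a long history. Karmarkar's partial updating [7] keeps $K$ constant with $\mathcal O(nL)$ rank-one corrections, spread over all iterations. Inverse maintenance [8] and quasi-Newton updating [16] develop this idea further. Practical schemes that correct or reuse an old factorization appear in [1, 2, 3], and basis preconditioners for quantum IPMs appear in [9, 12]. These works analyze particular schemes. To our knowledge, the optimal trade-off between the number and the quality of preconditioners has not been determined.

Two lines of work are closest to ours. The first compares two points of the central path directly. This technique is classical, see Vavasis and Ye [15]. Recently, Song and Zhang [14, Section 13.1] used it to let one factorization serve a factor-two range of the path parameter, and [18, Lemma 4.2] gives an endpoint comparison for semidefinite optimization. Our Lemma 2.1 is an inequality of this known type. Theorem 3.1 is a short consequence of it, for which we claim little novelty.

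The second line steers the central path with repeated redundant constraints, as Deza, Nematollahi, and Terlaky [4] do on Klee–Minty cubes. Planar examples with large curvature are given in [5]. We borrow the device of repeated constraints. Those works measure the turns of the path, whereas we need to separate its normal matrices by a prescribed factor.

We prove lower bounds that hold for all preconditioners and all $K$. They show that the two-point comparison gives the exact answer as soon as $m\ge4$. For $m=2$ and $m=3$ it does not. There we prove a better upper bound, by showing that two directions of the normal matrix change much less than the comparison allows, except on a few intervals. The optimal counts for moderate $K$ are

$$\frac{\sqrt n\,L}{K^{1/2}}\quad(m=2),\qquad \frac{\sqrt n\,L}{K^{1/3}}\quad(m=3),\qquad \frac{\sqrt n\,L}{K^{1/4}}\quad(m\ge4).$$

Finally, for $m\ge 6$, we show that reusing old factorizations gives only $\sqrt nL/K^{1/8}$, however well the refactorizations are timed.

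Section 2 fixes the setting and collects the tools. Section 3 proves the upper and lower bounds and applies them to inexact iterates and iterative refinement. Section 4 concludes with open questions.

## 2 Preliminaries

This section introduces the notation, the central path, and the quantities that we count.

### 2.1 Notations

The all-one vector is $\mathbf 1$, the Euclidean norm is $\|\cdot\|$, and quotients of vectors are entry-wise. Logarithms are natural, and all asymptotic notation hides absolute constants only. We use the function

$$\psi(r)=r+\frac1r-2=\frac{(r-1)^2}{r},\qquad\text{so that}\qquad \psi(e^x)=4\sinh^2(x/2).$$

For a symmetric positive definite matrix $H$, let $H[z]=z^THz$ and $\|z\|_H=\sqrt{H[z]}$. The condition number of $H$ under a symmetric positive definite preconditioner $P$ is

$$\kappa(P,H)=\kappa\left(P^{-1/2}HP^{-1/2}\right)=\max_{z,z'\ne0}\frac{H[z]}{P[z]}\cdot\frac{P[z']}{H[z']}.\tag{1}$$

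It is symmetric in its arguments and unchanged when either is multiplied by a positive scalar. Moreover,

$$\kappa(H,H')\le\kappa(P,H)\,\kappa(P,H').\tag{2}$$

We need two classical facts from convex geometry, see [13].

* **John's theorem.** For every norm $\|\cdot\|_*$ on $\mathbb R^m$, there is $H\succ0$ with $\|z\|_H\le\|z\|_*\le\sqrt m\,\|z\|_H$ for all $z$.
* **The Minkowski–Radon inequality.** Let $C\subset\mathbb R^m$ be compact and convex, and let $\hat y$ be its centroid within its affine hull. If $\phi$ is affine and nonnegative on $C$, then $\max_C\phi\le(m+1)\phi(\hat y)$.

### 2.2 Linear Optimization Problems

Let $A\in\mathbb R^{m\times n}$ have rank $m$ and columns $a_1,\dots,a_n$. We study the dual problem

$$\max\ b^Ty\quad\text{s.t.}\quad A^Ty+s=c,\quad s\ge0,\tag{D}$$

and assume that both (D) and its primal are strictly feasible. We parametrize the central path by $t=1/\mu$. For each $t>0$, there is a unique strictly feasible point $(y(t),s(t))$ with

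$$AS(t)^{-1}\mathbf 1=tb,\tag{3}$$

where $S=\operatorname{diag}(s)$ [11]. The normal matrix at this point is

$$H(t)=AS(t)^{-2}A^T.$$

On the central path, the primal-dual normal matrix $AXS^{-1}A^T$ equals $H(t)/t$, so our results also apply to it.

**Lemma 2.1.** *Let $t,t'>0$ and $r=s(t')/s(t)$. Then*

$$\sum_{i=1}^n\psi(r_i)=(t'-t)\,b^T\big(y(t')-y(t)\big)\le n\,\psi(t'/t).$$

*In particular, $0\le b^T(y(t')-y(t))\le n/t$ for $t'>t$, and the first inequality is strict if $b\ne0$.*

*Proof.* Let $d=y(t')-y(t)$, so that $A^Td=s(t)-s(t')$. Taking the inner product of (3) with $d$, at $t$ and at $t'$, gives

$$t\,b^Td=n-\sum_ir_i,\qquad t'\,b^Td=\sum_ir_i^{-1}-n.$$

The difference of these equations is the stated identity. With $\gamma=b^Td/n$, the Cauchy–Schwarz inequality gives $(1-t\gamma)(1+t'\gamma)\ge1$. Hence $|\gamma|\le|t'-t|/(tt')$, which proves both upper bounds. If $b\ne0$ and $t\ne t'$, then (3) implies $r\ne\mathbf 1$, which gives strictness. ∎

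### 2.3 Dual Logarithmic Barrier Method

At a strictly feasible point $(y,s)$, the DLBM solves the normal equation system

$$(AS^{-2}A^T)\,\Delta y=b/\mu-AS^{-1}\mathbf 1.$$

Its proximity measure is $\delta(s,\mu)=\|\Delta y\|_{AS^{-2}A^T}$. The inexact variant of [17] uses $\mu^k=(1-\theta)^k\mu^0$ with $\theta=1/(4\sqrt n)$, and maintains $\delta(s^k,\mu^k)\le1/2$. We first work on the exact central path and return to these iterates in Section 3.4.

### 2.4 Preconditioning Schedules

A *window* is an interval $[\alpha,\omega]$ with $0<\alpha<\omega$. Its *length* is $\log(\omega/\alpha)$.

**Definition 2.2 (Schedule).** A *$K$-schedule of size $N$* for $[t_0,e^Lt_0]$ consists of points $t_0=\tau_0<\dots<\tau_N=e^Lt_0$ and matrices $P_1,\dots,P_N\succ0$ such that

$$\kappa(P_k,H(t))\le K\quad\text{for all }t\in[\tau_{k-1},\tau_k].$$

It is a *reuse schedule* if each $P_k$ equals $H(t)$ for some $t\in[t_0,\tau_{k-1}]$.

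Let $\mathcal N(m,n,K,L)$ be the minimum size of a $K$-schedule, maximized over all problems (D) with $A\in\mathbb R^{m\times n}$ and all $t_0>0$. Define $\mathcal N_{\rm re}(m,n,K,L)$ in the same way for reuse schedules. We compare these numbers with

$$\Phi_q=1+\frac{L}{\log\left(1+K^{1/q}/\sqrt n\right)}.$$

Since $\log(1+Cx)\le C\log(1+x)$ for $C\ge1$, multiplying $K$ by a constant changes $\Phi_q$ by at most a constant factor.

## 3 The Number of Preconditioners

We first prove an upper bound for all dimensions and improve it for $m\le3$. We then construct problems that attain these bounds. Throughout, $K\ge2$. Given a window, $\bar s_i$ and $\underline s_i$ denote the maximum and minimum of $s_i(t)$ on it.

### 3.1 Upper Bounds in Any Dimension

**Theorem 3.1.** *For all $m$, $n$, and $L$, we have $\mathcal N=\mathcal O(\Phi_4)$ and $\mathcal N_{\rm re}=\mathcal O(\Phi_8)$.*

*Proof.* For $q\in\{4,8\}$, let

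$$\lambda_q=2\operatorname{arsinh}\frac{K^{1/q}-K^{-1/q}}{2\sqrt n},$$

so that $n\psi(e^{\lambda_q})=\psi(K^{2/q})$. On a window of length at most $\lambda_q$, Lemma 2.1 gives $\bar s_i/\underline s_i\le K^{2/q}$ for every $i$.

For $q=4$, take $P=A(\bar S\underline S)^{-1}A^T$. For $q=8$, take the normal matrix at the left endpoint of the window. In both cases, comparing the diagonal weights gives

$$K^{-1/2}P\preceq H(t)\preceq K^{1/2}P$$

throughout the window. Thus $\lceil L/\lambda_q\rceil$ preconditioners suffice. Since $\operatorname{arsinh}x\ge\log(1+x)$ and $K\ge2$, this number is $\mathcal O(\Phi_q)$. ∎

### 3.2 Upper Bounds in Dimensions Two and Three

In this subsection, $m\in\{2,3\}$. Fix $\lambda>0$ and set

$$R=n\psi(e^\lambda),\qquad\Gamma=32e^{1+\lambda},\qquad\Lambda=\Gamma+3\Gamma\sqrt{\Gamma R}.$$

Let $I=[\alpha,\omega]$ be a window of length at most $\lambda$. Lemma 2.1 gives

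$$\sum_i\psi\big(s_i(t')/s_i(t)\big)\le R\qquad\text{for all }t,t'\in I.\tag{4}$$

We attach two norms to $I$. The first is $\|z\|_+=\max_{t\in I}\|z\|_{H(t)}$. The second, $\|\cdot\|_-$, has as its unit ball the convex hull of the unit balls of $\|\cdot\|_{H(t)}$, $t\in I$. Any seminorm that is bounded by every $\|\cdot\|_{H(t)}$ is therefore bounded by $\|\cdot\|_-$. In particular, since (4) gives $\bar s_i/s_i(t)\le R+2$,

$$\|\bar S^{-1}A^Tz\|\le\|z\|_-\le\|z\|_+\le(R+2)\,\|\bar S^{-1}A^Tz\|.\tag{5}$$

We call $I$ *exceptional* if $\|z\|_+\ge\Lambda\|z\|_-$ on some subspace $W$ of dimension $m-1$. The next lemma shows that an exceptional window nearly exhausts the range of the objective on one side. Write $\Delta(I)=b^T(y(\omega)-y(\alpha))$.

**Lemma 3.2.** *If $I$ is exceptional, then $\Delta(I)\ge1/\omega$, and at least one of the following holds:*

*(a) $b^Ty\le b^Ty(\omega)+e^{-1-\lambda}\Delta(I)$ for every feasible $y$;*

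*(b) $b^Ty\ge b^Ty(\alpha)-e^{-1-\lambda}\Delta(I)$ for every feasible $y$.*

*Proof.* For $t\in I$, we collect the constraints whose slack is far below its maximum:

$$T(t)=\{i:\bar s_i\ge\Gamma s_i(t)\},\qquad f_t=\sum_{i\in T(t)}\frac{a_i}{s_i(t)},\qquad\phi_t(y)=\sum_{i\in T(t)}\frac{c_i-a_i^Ty}{s_i(t)}.$$

The affine function $\phi_t$ has gradient $-f_t$ and is nonnegative on the feasible set.

*Step 1: the sets $T(t)$ are small.* Let $\hat y$ be the centroid of the convex hull of $\{y(t):t\in I\}$. The Minkowski–Radon inequality gives $c_i-a_i^T\hat y\ge\bar s_i/4$ for all $i$. Hence

$$\max_{t'\in I}\phi_t(y(t'))\ge\phi_t(\hat y)\ge\Gamma|T(t)|/4.\tag{6}$$

Apply (4) to the maximizing $t'$ and use $\psi(r)\ge r-2$. This gives $R\ge(\Gamma/4-2)|T(t)|\ge|T(t)|$.

*Step 2: the vectors $f_t$ and $b$ almost annihilate $W$.* Let $t,t'\in I$ and $r=s(t')/s(t)$. By (3),

$$f_t=tb-\sum_{i\notin T(t)}\frac{a_i}{s_i(t)}=AS(t')^{-1}\big((t/t'-1)\mathbf 1+x\big),$$

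where $x_i=1$ for $i\in T(t)$ and $x_i=1-r_i$ otherwise. For $i\notin T(t)$, we have $r_i<\Gamma$, so $x_i^2=r_i\psi(r_i)\le\Gamma\psi(r_i)$. Thus $\|x\|^2\le R+\Gamma R$. Also, $|t/t'-1|$ and $(\omega-\alpha)/t'$ are at most $e^\lambda-1$, and $n(e^\lambda-1)^2=e^\lambda R\le\Gamma R$. The Cauchy–Schwarz inequality and (3) now give

$$|f_t^Tz|\le3\sqrt{\Gamma R}\,\|z\|_{H(t')},\qquad(\omega-\alpha)|b^Tz|\le\sqrt{\Gamma R}\,\|z\|_{H(t')}.$$

Since $t'$ is arbitrary, both inequalities hold with $\|z\|_-$ on the right.

Define the seminorm

$$\nu(z)=\sup_{t\in I}\sum_{i\in T(t)}\frac{|a_i^Tz|}{s_i(t)}.$$

Splitting $S(t)^{-1}A^Tz$ according to $T(t)$ and using (5), we get $\|z\|_+\le\nu(z)+\Gamma\|z\|_-$. Therefore $\nu(h)\ge3\Gamma\sqrt{\Gamma R}\,\|h\|_-$ for $h\in W$. It follows that some $T(t)$ is nonempty, and that

$$|f_t^Th|\le\frac{\nu(h)}\Gamma,\qquad(\omega-\alpha)|b^Th|\le\frac{\nu(h)}\Gamma\qquad\text{for }h\in W,\ t\in I.\tag{7}$$

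*Step 3: a direction complementary to $W$.* The function $(t,t')\mapsto\phi_t(y(t'))$ is upper semicontinuous on $I\times I$. Let $M$ be its maximum, attained at $(\sigma,\sigma')$. By (6), $M\ge\Gamma/4$ and $|T(\sigma)|\le4M/\Gamma$.

For feasible $y$ and $y'$, nonnegativity of the slacks gives

$$\nu(y-y')\le\sup_t\big(\phi_t(y)+\phi_t(y')\big).\tag{8}$$

Hence $d=y(\sigma')-y(\sigma)$ satisfies

$$\nu(d)\le2M,\qquad|f_t^Td|\le M\ \text{ for all }t\in I,\qquad-f_\sigma^Td=M-|T(\sigma)|\ge(1-4/\Gamma)M.$$

By (7), $d\notin W$. Every feasible point can thus be written as $y=y(\sigma)+\beta d+h$ with $\beta\in\mathbb R$ and $h\in W$.

*Step 4: feasibility bounds $\beta$ from below.* By (7), $\phi_t(y)\le(1+|\beta|)M+\nu(h)/\Gamma$ for all $t\in I$. Then (8) yields

$$\nu(h)\le\nu(y-y(\sigma))+|\beta|\nu(d)\le(2+3|\beta|)M+\nu(h)/\Gamma,$$

so that $\nu(h)\le4(1+|\beta|)M$. Moreover,

$$0\le\phi_\sigma(y)=|T(\sigma)|+\beta\big(M-|T(\sigma)|\big)-f_\sigma^Th.$$

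If $\beta<0$, this implies $|\beta|(\Gamma-4)\le4+4(1+|\beta|)$. Hence $\beta\ge-16/\Gamma$ in all cases.

*Step 5: the objective.* Let $E=(\sigma'-\sigma)b^Td$. By Lemma 2.1,

$$M/2\le M-2|T(\sigma)|\le E\le|\sigma'-\sigma|\,\Delta(I).$$

In particular, $\Delta(I)\ge1/\omega$. Using (7) and Step 4, we obtain for every feasible $y$

$$(\sigma'-\sigma)\,b^T(y-y(\sigma))\ge\left(\beta-\frac{8(1+|\beta|)}\Gamma\right)E\ge-\frac{32}\Gamma E\ge-e^{-1-\lambda}|\sigma'-\sigma|\,\Delta(I).$$

Since $b^Ty(t)$ is nondecreasing, this gives (a) if $\sigma'<\sigma$, and (b) if $\sigma'>\sigma$. ∎

**Lemma 3.3.** *Any family of exceptional windows in $[t_0,e^Lt_0]$ with disjoint interiors has at most $2+2(L+\log n)/(1+\lambda)$ members.*

*Proof.* By Lemmas 2.1 and 3.2, each member satisfies $e^{-L}/t_0\le\Delta(I)\le n/t_0$. If $I$ satisfies (a), then every later member $I'$ has $\Delta(I')\le e^{-1-\lambda}\Delta(I)$. If $I$ satisfies (b), the same holds for every earlier member. Each type therefore occurs at most $1+(L+\log n)/(1+\lambda)$ times. ∎

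On all other windows, we can improve the preconditioner of Theorem 3.1.

**Lemma 3.4.** *If $I$ has length at most $\lambda$ and is not exceptional, then some $P\succ0$ satisfies $\kappa(P,H(t))\le(7\Lambda)^m$ for all $t\in I$.*

*Proof.* By John's theorem, there are $H_-,H_+\succ0$ with

$$\|z\|_{H_-}\le\|z\|_-\le\sqrt3\,\|z\|_{H_-},\qquad\|z\|_+\le\|z\|_{H_+}\le\sqrt3\,\|z\|_+.$$

Then $H_-\preceq H(t)\preceq H_+$ on $I$. Choose coordinates in which $H_-$ is the identity and $H_+=\operatorname{diag}(\gamma_1,\dots,\gamma_m)$ with $\gamma_1\ge\dots\ge\gamma_m$. Let $Q=9\Lambda^2$. We have $\gamma_{m-1}\le Q$, since otherwise the span of the first $m-1$ coordinate vectors would make $I$ exceptional. For $m=2$, the choice $P=H_-$ now gives $\kappa(P,H(t))\le Q$.

For $m=3$, inequality (5) gives $\gamma_1\le9(R+2)^2\le Q^2$. Take $P=\operatorname{diag}(\sqrt Q,1,1)$. Fix $H=H(t)$ and write $z=(z_1,z')$.

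If $H_{11}\le Q^{3/2}$, then

$$Q^{-1/2}P[z]\le\|z\|^2\le H[z]\le2\left(H_{11}z_1^2+Q\|z'\|^2\right)\le2Q\,P[z].$$

If $H_{11}>Q^{3/2}$, the triangle inequality gives

$$\sqrt{H_{11}}\,|z_1|\le\|z\|_H+\sqrt Q\,\|z'\|\le2\sqrt Q\,\|z\|_H.$$

Thus $\sqrt Q\,z_1^2\le4H[z]$, and so $P/5\preceq H\preceq H_+\preceq Q^{3/2}P$.

In both cases, $\kappa(P,H)\le5Q^{3/2}\le(7\Lambda)^3$. ∎

**Theorem 3.5.** *If $m\in\{2,3\}$ and $L\ge\log n$, then $\mathcal N=\mathcal O(\Phi_m)$.*

*Proof.* Let $C_0=21(32e)^{3/2}$. If $K^{1/m}<2C_0$, then $K$ is bounded and Theorem 3.1 suffices. Otherwise, set

$$\lambda=\frac25\log\left(1+\frac{K^{1/m}}{2C_0\sqrt n}\right).$$

Since $\Lambda\le3\Gamma^{3/2}(1+\sqrt R)$ and $\sqrt R\le\sqrt n(e^\lambda-1)$,

$$7\Lambda\le C_0e^{3\lambda/2}\left(1+\sqrt n(e^\lambda-1)\right)\le C_0\left(1+\sqrt n(e^{5\lambda/2}-1)\right)\le K^{1/m}.$$

Take a $K$-schedule of minimum size $N$. By minimality, no single preconditioner serves any of the windows $[\tau_{2k-2},\tau_{2k}]$, $1\le k\le\lfloor N/2\rfloor$. By Lemma 3.4, each of them is longer than $\lambda$ or is exceptional. Lemma 3.3 gives

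$$\lfloor N/2\rfloor\le\frac L\lambda+2+\frac{4L}{1+\lambda}=\mathcal O(\Phi_m).\qquad∎$$

### 3.3 Lower Bounds

We use a repeated constraint to press the central path against a polygon circumscribed about a parabola. The edges then become nearly active one after another. Additional variables, which vanish on the path, amplify the effect on the normal matrix.

Let $n\ge500$, $m_0\in\{2,3,4,6\}$, and $m_0\le m\le n/2$. Set

$$J=\lfloor n/8\rfloor-1,\qquad p=n-2(J+1)-(m-m_0)\ge n/4.$$

For a parameter $\eta>0$ and indices $0\le i,j\le J$, let

$$u_i=e^{-i\eta},\qquad D=\psi(e^\eta),\qquad\psi_{ij}=\psi(u_i/u_j)=\frac{(u_i-u_j)^2}{u_iu_j}.$$

Convexity of $\sinh$ on $[0,\infty)$ gives $\psi_{ij}\ge(i-j)^2D$. We assume throughout that $pD\ge32$.

The variables are $u,w\in\mathbb R$, $v\in\mathbb R^{m_0-2}$, and $y'\in\mathbb R^{m-m_0}$. With $\ell_i=w-2u_iu+u_i^2$, the problem is

$$\begin{aligned}\max\quad&-w-\mathbf 1^Ty'\\ \text{s.t.}\quad&\ell_i+g_i^Tv\ge0,\quad\ell_i-g_i^Tv\ge0\qquad(0\le i\le J),\\&u\ge0\quad(\text{repeated }p\text{ times}),\qquad y'\ge0.\end{aligned}\tag{9}$$

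For $m_0=2$, the term $g_i^Tv$ is absent. Otherwise, the vectors $g_i$ are as follows.

| $m_0$ | $g_i$ for even $i$ | $g_i$ for odd $i$ |
|---|---|---|
| 3 | $u_i$ | $0$ |
| 4 | $\sqrt{u_i}\,(1,-u_i)$ | $\sqrt{u_i}\,(1,-u_i)$ |
| 6 | $\sqrt{u_i}\,(1,-u_i,0,0)$ | $\sqrt{u_i}\,(0,0,1,-u_i)$ |

Problem (9) has $n$ constraints, and its matrix has rank $m$. A strictly feasible point with $v=0$ and $y'=\mathbf 1/t$ satisfies (3) exactly when

$$p=4u\sum_i\frac{u_i}{\ell_i},\qquad t=2\sum_i\frac1{\ell_i}.\tag{10}$$

Fix $\xi>0$ and put $w=\xi^2$. As $u$ increases from $0$ until the first $\ell_i$ vanishes, the right side of the first equation increases from $0$ to $\infty$. So this equation has a solution, and the second equation determines $t$. Hence there is a central point for every $\xi>0$. In particular, the strict feasibility assumption holds.

By Lemma 2.1, $w$ is strictly decreasing in $t$. Let $t_j$ be the parameter at which $\xi=u_j$. Then $t_0<\dots<t_J$, and the values $t\in[t_0,t_J]$ correspond to $\xi\in[u_J,1]$.

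At these points the normal matrix is block diagonal. Its $(u,w)$-block and $v$-block are

$$F_t[(z_u,z_w)]=\frac{p\,z_u^2}{u^2}+2\sum_i\frac{(z_w-2u_iz_u)^2}{\ell_i^2},\qquad V_t[z]=2\sum_i\frac{(g_i^Tz)^2}{\ell_i^2}.$$

We work with the normalized slacks $\rho_i=\ell_i/(u_i\xi)>0$. By their definition and (10),

$$\rho_i=\psi(\xi/u_i)+2-\frac{2u}\xi,\qquad\sum_i\frac1{\rho_i}=\frac{p\,\xi}{4u}.\tag{11}$$

**Lemma 3.6.** *At $t=t_j$, we have $\rho_i\ge\psi_{ij}$ for all $i$, $u\ge u_j/2$, and*

$$\sum_{i\ne j}\frac1{\rho_i}\le\frac4D,\qquad\frac1{\rho_j}\ge\frac p8,\qquad\sum_i\frac{u_j}{u_i\rho_i}\le2p.$$

*Moreover, $\log(t_j/t_0)\le2j\eta+3$.*

*Proof.* By (11), $\rho_i=\psi_{ij}+\rho_j$. Therefore

$$\sum_{i\ne j}\frac1{\rho_i}\le\frac{\pi^2}{3D}\le\frac4D\le \frac p8.$$

Since $\rho_j=2-2u/u_j>0$, we have $u<u_j$, so $\sum_i1/\rho_i>p/4$ and $1/\rho_j\ge p/8$. It follows that $\rho_j\le1$. Hence $u\ge u_j/2$ and $\sum_i1/\rho_i\le p/2$.

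Next, $u_j/u_i\le\psi_{ij}+2\le\rho_i+2$, so $\sum_iu_j/(u_i\rho_i)\le J+1+p\le2p$. Finally, (10) gives

$$t_ju_j^2=2\sum_i\frac{u_j}{u_i\rho_i}\in[p/4,\,4p]$$

for every $j$, and $\log16<3$. ∎

The next lemma separates the normal matrices at the points $t_j$.

**Lemma 3.7.** *The inequality $\kappa(H(t_j),H(t_k))\ge(pD/160)^{m_0}$ holds for all $j\ne k$ if $m_0\in\{2,4\}$. It holds for even $k$ and $j=k+1$ if $m_0=3$.*

*Proof.* Write $F_j=F_{t_j}$ and $V_j=V_{t_j}$. Let $h_k=(1,2u_k)$ be the direction of the $k$th edge. With $u$ and $\rho_i$ evaluated at $t_j$,

$$F_j[h_k]=\frac p{u^2}+\frac8{u_j^2}\sum_i\frac{u_k}{u_i}\cdot\frac{\psi_{ik}}{\rho_i^2}.$$

Lemma 3.6 gives $F_j[h_j]\le20p/u_j^2$. For $k\ne j$, the term $i=j$ gives $F_j[h_k]\ge p^2Du_k/(8u_j^3)$. Thus

$$\frac{F_j[h_k]}{F_k[h_k]}\ge\frac{pD}{160}\left(\frac{u_k}{u_j}\right)^3.\tag{12}$$

*Case $m_0=2$.* Multiply (12) by the same inequality with $j$ and $k$ exchanged, and use (1).

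*Case $m_0=3$.* The block $V_t$ is the scalar $2\xi^{-2}\sum_{i\text{ even}}\rho_i^{-2}$. For even $k$ and $j=k+1$, Lemma 3.6 gives

$$V_k\ge\frac2{u_k^2}\left(\frac p8\right)^2,\qquad V_j\le\frac2{u_j^2}\left(\frac4D\right)^2.$$

Multiplying $V_k/V_j$ by (12), we get

$$\kappa(H(t_j),H(t_k))\ge\left(\frac{pD}{32}\right)^2\frac{pD}{160}\cdot\frac{u_k}{u_j}\ge\left(\frac{pD}{160}\right)^3.$$

*Case $m_0=4$.* Let $z_k=u_k^{-1/2}(u_k,1)$. Then $(g_i^Tz_k)^2=u_i^2\psi_{ik}$, and so

$$V_t[z_k]=\frac2{\xi^2}\sum_i\frac{\psi_{ik}}{\rho_i^2}.\tag{13}$$

At $t=t_j$, the sum is at most $4/D$ if $k=j$, and at least $p^2D/64$ if $k\ne j$. Hence $V_j[z_k]/V_j[z_j]\ge(pD/16)^2$. Multiplying by the same bound with $j$ and $k$ exchanged, and using (1), gives $\kappa(H(t_j),H(t_k))\ge(pD/16)^4$. ∎

A reuse schedule may refactorize between the points $t_j$. We therefore also need a separation result for arbitrary $t$.

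**Lemma 3.8.** *Let $m_0=6$ and $t\in[t_0,t_J]$, and choose $j$ with $|\log(\xi/u_j)|\le\eta/2$. Then $\kappa(H(t),H(t_k))\ge(pD/24)^4$ for every $k\ne j$ of the same parity as $j$.*

*Proof.* Let $\chi=\cosh(\eta/2)=\sqrt{1+D/4}$. For $l=|i-j|\ge1$, equation (11) gives

$$\begin{aligned}\rho_i-\rho_j&\ge2\cosh\big((l-\tfrac12)\eta\big)-2\cosh(\eta/2)\\&=4\sinh(l\eta/2)\sinh\big((l-1)\eta/2\big)\ge(l-1)\sqrt{D\psi_{ij}}.\end{aligned}\tag{14}$$

The last expression is at least $l(l-1)D$, so $\sum_i1/\rho_i\le3/\rho_j+2/D$.

On the other hand, $\rho_j>0$ implies $u/\xi<\chi$, so $\sum_i1/\rho_i>p/(4\chi)$ by (11). Since $16\chi\le16+2D\le pD$, we have $2/D\le p/(8\chi)$. It follows that $1/\rho_j\ge p/(24\chi)$.

Place the vectors $z_j$ and $z_k$ from the previous proof in the two coordinates of $v$ that belong to the parity of $j$. Formula (13) then holds with the sum restricted to that parity. Since $\psi_{jk}\ge4\sinh^2\eta=4D\chi^2$, the sum for $z_k$ is at least $p^2D/144$. By (14), the sum for $z_j$ is at most

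$$\frac2D\sum_{l\ge2}\frac1{(l-1)^2}\le\frac4D.$$

Thus $V_t[z_k]/V_t[z_j]\ge(pD/24)^2$. The same argument at $t_k$ gives $V_{t_k}[z_j]/V_{t_k}[z_k]\ge(pD/24)^2$. Now multiply the two bounds and use (1). ∎

We can now prove the main theorem.

**Theorem 3.9.** *Let $2\le m\le n/2$, $K\ge2$, and $\log n\le L\le\sqrt n$. Then*

$$\mathcal N(m,n,K,L)=\Theta\left(1+\frac L{\log\left(1+K^{1/\min\{m,4\}}/\sqrt n\right)}\right).$$

*For $m\ne3$, the lower bound holds even for the number of distinct matrices in a schedule. If $m\ge6$, then also*

$$\mathcal N_{\rm re}(m,n,K,L)=\Theta\left(1+\frac L{\log\left(1+K^{1/8}/\sqrt n\right)}\right).$$

*Proof.* The upper bounds are Theorems 3.1 and 3.5. For the lower bounds, note that $L\le\sqrt n$ implies $\Phi_q\le1+2n$. We may thus assume $n\ge500$, and then $L\ge6$.

For $\mathcal N$, take $m_0=q=\min\{m,4\}$. For $\mathcal N_{\rm re}$, take $m_0=6$ and $q=8$. In both cases, choose $\eta$ in (9) so that $pD=161K^{2/q}$. Since $e^{\eta/2}\le1+\sqrt D$ and $p\ge n/4$,

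$$\eta\le2\log\left(1+26K^{1/q}/\sqrt n\right)\le52\log\left(1+K^{1/q}/\sqrt n\right).$$

Let $j^*=\min\{J,\lfloor L/(4\eta)\rfloor\}$, so that $j^*+1=\Omega(\Phi_q)$. By Lemma 3.6, the points $t_0,\dots,t_{j^*}$ lie in $[t_0,e^Lt_0]$.

Consider a $K$-schedule. The pairs in Lemma 3.7 have relative condition number greater than $K^2$. By (2), no matrix serves both members of such a pair. Any three consecutive indices contain such a pair, so each window of the schedule contains at most two of the points $t_j$. Hence $N\ge(j^*+1)/2$. If $m\ne3$, all pairs are separated, and $j^*+1$ distinct matrices are needed.

Now consider a reuse schedule, and suppose that one of its windows contains four consecutive points $t_k$. Its preconditioner is $H(t)$ for some $t\in[t_0,t_J]$. Let $j$ be the index assigned to $t$ in Lemma 3.8. One of the four indices has the parity of $j$ and differs from $j$. For that index, $\kappa(H(t),H(t_k))\ge(pD/24)^4>K$, a contradiction. Hence $N\ge(j^*+1)/3$. ∎

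### 3.4 Application to Inexact Iterates and Iterative Refinement

We now transfer the result from the central path to the iterates of the DLBM.

**Lemma 3.10.** *If $\delta(s,\mu)\le1/2$, then $\kappa(AS^{-2}A^T,H(1/\mu))\le16$. Moreover, $\kappa(AS^{-2}A^T,H(t))\le64$ for $1/\mu\le t\le1/((1-\theta)\mu)$.*

*Proof.* Let $r=s(1/\mu)/s$, $d=y(1/\mu)-y$, and $x=\|r-\mathbf 1\|=\|d\|_{AS^{-2}A^T}$. By (3) and the Cauchy–Schwarz inequality,

$$\frac{x^2}{1+x}\le\sum_i\psi(r_i)=\left(b/\mu-AS^{-1}\mathbf 1\right)^Td\le\frac x2.$$

Hence $x\le1$ and $\psi(r_i)\le1/2=\psi(2)$. So $r_i\in[1/2,2]$, which proves the first claim.

Since $n\psi(1-\theta)\le1/12=\psi(4/3)$, Lemma 2.1 gives $\kappa(H(1/\mu),H(t))\le(4/3)^4<4$. The second claim follows from (2). ∎

**Corollary 3.11.** *Assume the hypotheses of Theorem 3.9 and $K\ge32$. The worst-case number of successive preconditioners needed to keep all DLBM systems with $\mu^k\ge e^{-L}\mu^0$ at condition number at most $K$ is $\Theta(\Phi_{\min\{m,4\}})$.*

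*Proof.* Take $t_0=1/\mu^0$. By Lemma 3.10 and (2), a $(K/16)$-schedule serves all the iterates. Conversely, $N$ successive preconditioners for the iterates give a $64K$-schedule of size at most $N$. ∎

Given a feasible point $(\tilde y,\tilde s)$ and a scaling factor $\nabla\ge1$, the refining problem of [17] is

$$\max\ \nabla b^T\hat y\quad\text{s.t.}\quad A^T\hat y+\hat s=\nabla\tilde s,\quad\hat s\ge0.$$

**Proposition 3.12.** *The map $(\hat y,\hat s,\hat\mu)=(\nabla(y-\tilde y),\nabla s,\nabla^2\mu)$ identifies the strictly feasible points of (D) with those of the refining problem. It preserves the proximity measure and multiplies the normal matrix by $\nabla^{-2}$.*

*Proof.* Feasibility follows from $A^T\tilde y+\tilde s=c$. Furthermore,

$$A\hat S^{-2}A^T=\nabla^{-2}AS^{-2}A^T,\qquad\nabla b/\hat\mu-A\hat S^{-1}\mathbf 1=\nabla^{-1}\left(b/\mu-AS^{-1}\mathbf 1\right).$$

The Newton direction is therefore multiplied by $\nabla$, and $\delta$ is unchanged. ∎

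In [17], each refining problem is started at the image of the original initial point, with $\hat\mu=\nabla^2\mu^0$, and is solved until $n\hat\mu\le\hat\zeta$. By Proposition 3.12, this retraces the original central path from $\mu^0$ to $\hat\zeta/(n\nabla^2)$. Corollary 3.11 therefore applies to the last refining problem just as it does to (D).

In particular, the uniform bound $\mathcal O(\kappa^0)$ asserted in [17], where $\kappa^0$ is the initial condition number, does not hold in general. A small counterexample is

$$\max\{-y_1:\ y_1\ge0,\ -1\le y_2\le1\}.$$

Here $H(t)=\operatorname{diag}(t^2,2)$. Starting at $t_0=\sqrt2$ gives $\kappa^0=1$, while the refining problem reaches condition number $\Omega(\nabla^4/\hat\zeta^2)$.

Table 1 summarizes the trade-off. For constant $K$, a constant fraction of all short steps require a new preconditioner in the worst case, even in the plane. Thus the frequency of change in partial updating [7] cannot be improved in order. For $m\ge4$, reducing the number of preconditioners by a factor $k\le\sqrt n$ costs a factor $\Theta(k^4)$ in the condition number. With reused factorizations and $m\ge6$, it costs $\Theta(k^8)$.

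| Dimension | Preconditioners allowed | Worst-case number | Range of $K$ |
|---|---|---|---|
| $m=2$ | arbitrary | $\Theta(\sqrt n\,L/K^{1/2})$ | $2\le K\le n$ |
| $m=3$ | arbitrary | $\Theta(\sqrt n\,L/K^{1/3})$ | $2\le K\le n^{3/2}$ |
| $4\le m\le n/2$ | arbitrary | $\Theta(\sqrt n\,L/K^{1/4})$ | $2\le K\le n^2$ |
| $6\le m\le n/2$ | earlier normal matrices | $\Theta(\sqrt n\,L/K^{1/8})$ | $2\le K\le n^4$ |

*Table 1: Number of preconditioners for $\log n\le L\le\sqrt n$. The upper end of each range is, up to a constant, the least $K$ attainable in the worst case with $\mathcal O(L)$ preconditioners.*

## 4 Conclusion

We determined, up to absolute constants, how many preconditioners keep the normal equations $K$-conditioned along the central path. The exponent of $K$ depends on the dimension up to $m=4$ and is constant from there on. For $m\ge4$, a constant number of preconditioners per halving of $\mu$ guarantees condition number $\Theta(n^2)$ and no better. For $m\ge 6$, reusing factorizations at the same rate guarantees only $\Theta(n^4)$. The refinement scheme of [17] changes neither bound.

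Our lower bounds concern condition numbers. They do not bound the running time of solvers that exploit clustered eigenvalues or special right-hand sides. Our optimal schedules are also offline, since each preconditioner uses the behavior of the slacks over the window ahead. It remains open whether an inexpensive online rule can attain the exponent $1/4$, rather than the exponent $1/8$ attained by reuse. The exact count for $L>\sqrt n$ is open as well.
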